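# How Well Can One Canonize? Sharp Covering Bounds on Unknown Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Sverdlov, Friedman, Hordan and Dym compare canonization with group averaging through covering numbers. For clouds of $n$ points in $[0,1]^d$, they show that the covering number of Hilbert sorting is polynomial in $n$. We determine how far this can be improved when the data occupy an unknown subset of the space. The *overhead* of a canonization is the largest ratio, over all data domains, of its covering number at radius $L\epsilon$ to that of the quotient at radius $\epsilon$. For $d\ge2$, small fixed $\epsilon$ and large $n$, the least possible overhead is

$$n^{\Theta(\epsilon^{-d})}\ \text{ if } L=1,\qquad (\log n)^{\Theta(\epsilon^{-d})}\ \text{ if } 1<L<2,\qquad e^{\Theta(\epsilon^{-d})}\ \text{ if } L>2 .$$

At equal radii, Hilbert sorting is therefore optimal up to a constant in the exponent. Once the radius is more than doubled, a new canonization matches group averaging on every domain up to a factor independent of $n$. We also prove that no canonization achieves this independence at all radii simultaneously, although polylogarithmic overhead at all radii is possible.

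## 1 Introduction

Canonization makes a model permutation invariant by choosing one ordering of each input cloud. It needs only one evaluation of the model, and the Hilbert ordering is used in Point Transformer V3 [2]. Sverdlov et al. [1] measure its statistical cost by covering numbers. On the space of all clouds, they find exponential growth in $n$ for lexicographic sorting, and polynomial growth for both Hilbert sorting and the quotient.

Data sets are much smaller than the space of all clouds. The small deformations of a single cloud have quotient covering number one, however large $n$ is. Group averaging benefits from this without being told the domain. A canonization that knows the domain and the radius can do the same, by aligning each cloud with a center of an optimal cover. We ask what is possible when the canonization is chosen first.

Our contributions are as follows.

1. **A separation for every canonization:** On some domain, every canonization loses a factor exponential in $\min(n,\epsilon^{-d})$ against group averaging, even if its radius is enlarged by a constant factor (Section 2).
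2. **The optimal overhead:** We determine the logarithm of the least overhead up to constant factors. It changes order when the radius is enlarged by the factors $1$ and $2$ (Section 3).
3. **Unknown radius:** Sorting by a fixed order loses a polynomial factor. Another canonization loses only a polylogarithmic factor at every radius, and a bounded loss at every radius is impossible (Section 4).

### 1.1 Related Work

**Canonization and generalization** The closest work is [1]. Its Proposition 3.5 builds a bad domain for any canonization with as many partial limits as the group has elements. Our lower bounds need no such hypothesis. Tahmasebi and Jegelka [3] also compare the errors of canonized and averaged models. Dym, Lawrence and Siegel [4] show that continuous canonization is impossible for $d\ge2$. Proposition 2.4 makes the underlying obstruction, two points exchanging places, quantitative.

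**Sparse partitions** A partition into small parts, with each ball meeting few parts, yields a canonization with small overhead. Such partitions are studied in [5, 6, 7]. The general constructions in [6] lose a power of the size of the space at any constant stretch, which here is a polynomial in $n$. Lower bounds for partitions do not transfer directly: for $d=1$, sorting is an isometry and has overhead one.

**Techniques** We borrow the averaging over enlarged sets from [6, 7], and a packing argument from Ruzsa's covering lemma [8]. Our basins resemble those of mode-seeking clustering [9]. The observation about ordered cycles in Proposition 4.1 is close to the "snakes" of [10]. The Ramsey argument for Theorem 4.3 is in the spirit of lower bounds for memoryless task assignment [11, 12], where the cost is the number of reassigned workers.

### 1.2 Notation

**Point clouds** Throughout, $d,n\ge2$ and $K=[0,1]^{d\times n}$. The group $\mathbb G=S_n$ permutes the columns, whose positions we call *slots*. As in Section 4 of [1], the metrics are
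$$\rho(X,Y)=\|X-Y\|_\infty,\qquad \rho_{\mathbb G}([X],[Y])=\min_{g\in\mathbb G}\rho(gX,Y).$$
An *$\epsilon$-ball*, or simply a *ball*, is a set $B(X)=\{Y\in K:\rho_{\mathbb G}([X],[Y])\le\epsilon\}$.

**Canonization** A canonization is a Borel map $c:K\to K$ that is constant on each orbit and sends it to one of its elements.

**Covering number** We write $\mathcal N(A,\rho,\eta)$ for the least number of closed metric balls of radius $\eta$, centered in the ambient space, that cover $A$.

**Generalization bounds** The following bound [1, 13] motivates our definitions. Draw $m$ independent samples from a distribution on an invariant set $A\subseteq K$. Let the invariant target, the backbone $h$ and the $[0,1]$-valued loss have Lipschitz constants $c_f,c_h,c_\ell$. For each $\eta>0$, with probability at least $1-\delta$, the expected and empirical losses differ by at most
$$2c_\ell(c_h+c_f)\eta+\sqrt{\frac{2\mathcal N\ln2+2\ln(1/\delta)}{m}}.\tag{1}$$
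Here $\mathcal N=\mathcal N(c(A),\rho,\eta)$ for the canonized model $h\circ c$, and $\mathcal N=\mathcal N(A/\mathbb G,\rho_{\mathbb G},\eta)$ for an averaged or invariant model.

## 2 Overhead, Canonization and Group Averaging

**Definition 2.1.** The *overhead* of $c$ at radius $\epsilon$ and *stretch* $L\ge1$ is
$$R_c(\epsilon,L)=\sup_A\frac{\mathcal N(c(A),\rho,L\epsilon)}{\mathcal N(A/\mathbb G,\rho_{\mathbb G},\epsilon)},$$
where $A$ ranges over the nonempty invariant subsets of $K$. We put $R^*(\epsilon,L)=\inf_cR_c(\epsilon,L)$.

Thus a canonized model inherits the bound (1) of an averaged model on every domain, with the first term multiplied by $L$ and the sample size multiplied by $R_c$. The overhead has a local description.

**Lemma 2.2.** $R_c(\epsilon,L)$ is the least $M$ such that every ball can be split into at most $M$ *classes*, with $\rho(c(Y),c(Y'))\le2L\epsilon$ whenever $Y,Y'$ are in the same class.

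*Proof.* A subset of $K$ lies within $\rho$-distance $L\epsilon$ of a point of $K$ exactly when its diameter is at most $2L\epsilon$. Taking $A$ to be a ball gives $R_c\ge M$. Covering $A/\mathbb G$ optimally and splitting each ball gives $R_c\le M$. ∎

Our main result is the following. Put $\tau=\min(n,\epsilon^{-d})$ and $\nu=16+n\epsilon^d$.

**Theorem 2.3** (Proof in A.1). Fix $d\ge2$ and $L\ge1$ with $L\ne2$. For all $n\ge2$ and $0<\epsilon\le1/(8L)$,
$$\ln R^*(\epsilon,L)\asymp\begin{cases}\tau\ln\nu&\text{if }L=1,\\ \tau\ln\ln\nu&\text{if }1<L<2,\\ \tau&\text{if }L>2,\end{cases}$$
with implied constants depending only on $d$ and $L$.

In the lower bounds below, $T$ is any integer with $1\le T\le T_0:=\lfloor1/(8L\epsilon)\rfloor^d$. The first bound holds at every stretch.

**Proposition 2.4** (Proof in A.1). If $2T\le n$, every canonization satisfies $R_c(\epsilon,L)\ge(1+\frac1{4L})^T$.

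*Proof idea.* Place an antipodal pair of points on each of $T$ loops. The order of a pair must switch during a half turn. An averaging argument finds a ball that contains exponentially many patterns of switches. ∎

For large $L$, this separates worst-case generalization errors as well as their upper bounds.

**Corollary 2.5.** For every canonization $c$ there is a distribution on $K$ with the following properties, for the target $0$ and the absolute loss. On any nonempty sample, every invariant $1$-Lipschitz model has generalization error at most $2\epsilon$. On any nonempty sample of size at most $R_c(\epsilon,L)/2$, some canonized model with a $1$-Lipschitz backbone has empirical loss $0$ and expected loss at least $L\epsilon/2$.

*Proof.* A maximal separated set is a cover. Hence some ball contains $R_c(\epsilon,L)$ clouds whose canonical forms are pairwise more than $L\epsilon$ apart. Take the uniform distribution on them. An invariant $1$-Lipschitz function varies by at most $2\epsilon$ on the ball. For the second claim, given the sample $S$, use the backbone $\rho(\cdot,c(S))$. ∎

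> **Conclusion 1.** Every canonization of point clouds is worse than group averaging on some domain, by a factor exponential in $\min(n,\epsilon^{-d})$.

## 3 Overheads: From Polynomial to Bounded

**Equal radii:** The comparison in [1] uses $L=1$. Theorem 4.3 there covers the entire image of a sufficiently fine Hilbert canonization with $n^{O(\epsilon^{-d})}$ balls. Every canonization needs a polynomial of this order of degree already for one ball of the quotient.

**Theorem 3.1** (Proof in A.2). If $2T\le n$, every canonization satisfies $R_c(\epsilon,1)\ge(n/2T)^{T/2}$.

*Proof idea.* A cloud on the corners of a square is a $2\times2$ table of counts. Fix its row and column sums. One ball gives a short list for the slots of the top row, and another gives a short list for the slots of the right column. Together these two sets determine the table. ∎

**Stretch between one and two:** Any stretch above one removes the polynomial. A polylogarithmic factor remains as long as the stretch is below two.

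**Theorem 3.2** (Proof in A.2). Let $L<2$, and let $J\ge3$ be an integer with $6TJ^J\le n$. Every canonization satisfies $R_c(\epsilon,L)\ge(J^{1/4}/8)^T$.

*Proof idea.* Two heavy clusters exchange points through two light ones. A short list of classes cannot record how the light mass is divided. To avoid doing so, it must record the order of magnitude of that mass, for which there are $J$ choices. ∎

**Theorem 3.3** (Proof in A.2). For $L>1$ and $0<\epsilon\le1$, we have $R^*(\epsilon,L)\le(\ln\nu)^{C\epsilon^{-d}}$ with $C=C(d,L)$.

*Proof idea.* Record the order of magnitude of the count in each grid cell. Then round the histogram to a net adapted to those magnitudes. ∎

**Stretch above two:** Now the two heavy clusters can exchange slots directly. The next theorem shows that this removes all dependence on $n$.

**Theorem 3.4** (Proof in A.3). For $L>2$ and $0<\epsilon\le1$, there is a canonization with $R_c(\epsilon,L)\le e^{C\epsilon^{-d}}$, where $C=C(d,L)$. It can be computed in $O_{d,L}\big((n+\epsilon^{-d})\log(n+\epsilon^{-d})\big)$ operations.

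*Proof idea.* Follow each grid cell uphill to a peak of the histogram. Counts at peaks are stable up to constant factors, so we use them to reserve blocks of slots. Points on a slope are listed in uphill order, so even a large change in their counts displaces a slot by at most two steps. Mass moves between basins through blocks placed on a maximum spanning tree. A volume estimate bounds the number of different movements. ∎

> **Conclusion 2.** At equal radii, the degree $\epsilon^{-d}$ of the Hilbert bound cannot be improved in order. At stretch above two, the overhead can be made independent of $n$, and two cannot be replaced by a smaller number.

## 4 Case study: Canonizing Without Knowing the Radius

Lexicographic and Hilbert canonizations both sort by a fixed total order on $[0,1]^d$. For such rules the overhead remains polynomial at every constant stretch.

**Proposition 4.1** (Proof in A.4). If $c$ sorts by a fixed total order and $T\le n$, then $R_c(\epsilon,L)\ge\lfloor n/T\rfloor^T$.

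Sorting has the advantage of serving many radii at once. One can keep this advantage and still improve on the polynomial.

**Theorem 4.2** (Proof in A.4). There is a single canonization with $R_c(\epsilon,12)\le(\ln(16+n))^{C\epsilon^{-d}}$ for all $0<\epsilon\le1$, where $C=C(d)$.

In contrast, the canonization in Theorem 3.4 has to depend on the radius.

**Theorem 4.3** (Proof in A.4). For every $L\ge1$ there are radii $\epsilon_1,\epsilon_2>0$, depending only on $L$, such that
$$\inf_c\ \max\{R_c(\epsilon_1,L),R_c(\epsilon_2,L)\}\to\infty\quad\text{as }n\to\infty.$$

*Proof idea.* Slide a light row of points alongside a heavy row. Stability at the small radius makes the light row keep its slots. Stability at the large radius forbids those slots to travel with it. ∎

> **Conclusion 3.** When the radius is unknown, the polynomial overhead of Hilbert sorting can be reduced to a polylogarithm at constant stretch, but not to a constant.

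## 5 Conclusion

We have determined, up to constants in the exponent, how closely a permutation canonization can match the covering numbers of group averaging on an unknown domain. The optimal loss is polynomial, polylogarithmic or bounded in $n$, according to the stretch allowed.

**Limitations and Future Work** At $L=2$ our bounds give only $\tau\lesssim\ln R^*\lesssim\tau\ln\ln\nu$. The exact growth between Theorems 4.2 and 4.3 is also open. The results concern the metric of [1] and worst-case domains. Our constants are large, and we make no empirical claim. Corollary 2.5 concerns uniform convergence over Lipschitz backbones, and a particular learning algorithm may do better.

## A Proofs

### A.1 Proofs for Section 2

The lower bounds involving $T$ share a setup. Put $M=R_c(\epsilon,L)$, and fix a splitting of every ball as in Lemma 2.2. Choose $T$ of the cubes
$$[0,4L\epsilon]^d+8L\epsilon v,\qquad v\in\{0,\dots,\lfloor1/(8L\epsilon)\rfloor-1\}^d.$$
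We place a planar configuration in each cube, using the first two coordinates relative to its lower corner. Unused points go to $(1,\dots,1)$. In each proof, classes are restricted to the clouds constructed there, and "the slots" of a cloud $Y$ are those of $c(Y)$.

The cubes are at distance at least $4L\epsilon$ from each other and from $(1,\dots,1)$. Hence **all clouds in one class give the same set of slots to each cube**.

**Proof of Proposition 2.4.** Let $r=2(\lfloor L\rfloor+1)$, so that $2L<r\le4L$. On the boundary of a square of side $r\epsilon$, mark points $z_a$, $a\in\mathbb Z_{2r}$, in cyclic order at spacing $2\epsilon$, including the corners. The pairs $\{z_{a-1},z_a\}$ and $\{z_{a+r-1},z_{a+r}\}$ lie on opposite sides, so they are more than $2L\epsilon$ apart.

For $t\in\mathbb Z_r^T$, let $Y_t$ have the points $z_{t_i},z_{t_i+r}$ in cube $i$. Define the lift $\phi(t)\in\mathbb Z_{2r}^T$ of $t$ by requiring that the first slot of cube $i$ holds $z_{\phi(t)_i}$. Let $F$ be the image of $\phi$.

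The elements of $F+\{0,1\}^T$ that reduce to $t$ are the vectors $\phi(t-\omega)+\omega$, with $\omega\in\{0,1\}^T$. The clouds $Y_{t-\omega}$ lie in one ball, whose center has its points at the midpoints of the relevant segments. If two of these vectors differ in coordinate $i$, the first slot of cube $i$ holds points on opposite sides, so the two clouds are in different classes. Therefore
$$|F+\{0,1\}^T|\le Mr^T.$$

For a lower bound, let $F_i$ be the image of $F+(\{0,1\}^i\times\{0\}^{T-i})$ in $\mathbb Z_{2r}^i\times\mathbb Z_r^{T-i}$. Then $|F_0|=r^T$. In the same group as $F_i$, consider the image of $F+(\{0,1\}^{i-1}\times\{0\}^{T-i+1})$. A line in direction $i$ that meets it in a nonempty set $S\subseteq\mathbb Z_{2r}$ contributes $|S\bmod r|$ elements to $F_{i-1}$. To $F_i$ it contributes
$$|S+\{0,1\}|\ge\min(|S|+1,2r)\ge(1+1/r)\,|S\bmod r|.$$
Thus $|F_T|\ge(1+1/r)^Tr^T$, and $M\ge(1+1/r)^T$. ∎

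**Proof of Theorem 2.3.** First consider the canonization that sorts points by their cell $\lfloor x/2\epsilon\rfloor$, and lexicographically within a cell. Clouds with equal cell counts are canonized to within $2\epsilon$ of each other. There are at most $\epsilon^{-d}$ cells, and a point moved by at most $\epsilon$ can reach at most $2^d$ of them. Counting histograms gives
$$\ln R^*(\epsilon,L)\le\ln R^*(\epsilon,1)\le\min\{dn\ln2,\ \epsilon^{-d}\ln(e\nu)\}.\tag{2}$$

Since $T_0\asymp\epsilon^{-d}$, Proposition 2.4 with $T=\min(T_0,\lfloor n/2\rfloor)$ gives $\ln R^*\gtrsim\tau$. If $\nu$ is bounded by a constant, then $n\lesssim\tau$, and all three claims follow.

Now let $\nu$ exceed a large constant depending on $d,L$. Then $\tau=\epsilon^{-d}$ and $n/T_0\asymp\nu$. The upper bounds are (2) and Theorems 3.3 and 3.4. The remaining lower bounds are Theorems 3.1 and 3.2 with $T=T_0$. In the latter we take $J$ as large as allowed, so that $\ln J\asymp\ln\ln\nu$. ∎

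### A.2 Proofs for Section 3

**Proof of Theorem 3.1.** Put $N=\lfloor n/2T\rfloor$. For $a\in\{0,\dots,N\}^T$ and $s,t\in[0,\epsilon]$, the cloud $Y(a,s,t)$ has, in cube $i$:

- $a_i$ points at each of $(s,t)$ and $(s+2\epsilon,t+2\epsilon)$;
- $N-a_i$ points at each of $(s+2\epsilon,t)$ and $(s,t+2\epsilon)$.

Let $U_i$ be the set of slots of the top row, and $W_i$ that of the right column. Then $|U_i|=|W_i|=N$ and $a_i=|U_i\cap W_i|$.

Fix $s$. All the clouds $Y(a,s,t)$ lie in the ball whose center has $N$ points at each of $(s+\epsilon,0)$ and $(s+\epsilon,2\epsilon)$ in every cube. Suppose two clouds in one class have heights $t<t'$. A top slot of the second cannot be a bottom slot of the first, because $t'+2\epsilon-t>2\epsilon$. So they have the same $U=(U_i)_i$.

It follows that $U$ is constant on each class containing two different heights. Every other class contains at most one height. Hence, for all but at most $M$ values of $t$, the tuple $U$ takes at most $M$ values as $a$ varies.

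The same holds for $W$ with $s$ and $t$ exchanged. In a $(2M+1)\times(2M+1)$ grid of pairs $(s,t)$, at most $2M(2M+1)$ pairs are exceptional for $U$ or $W$. Choose a pair that is exceptional for neither. Since $(U,W)$ determines $a$, we get $(N+1)^T\le M^2$. ∎

**Proof of Theorem 3.2.** Put $N=J^J$. Use the sites west $(0,2\epsilon)$, east $(4\epsilon,2\epsilon)$, north $(2\epsilon,4\epsilon)$ and south $(2\epsilon,0)$. Opposite sites are at distance $4\epsilon>2L\epsilon$. We consider clouds with $6N$ points on these sites in each cube.

For $\gamma\in\{1,\dots,2N\}^T$, define a center $X_\gamma$. In cube $i$ it has $N$, $N+\gamma_i$, $N$ and $3N-\gamma_i$ points at the midpoints of the northwest, southwest, northeast and southeast sides, respectively.

Given a class of $B(X_\gamma)$, let $U_i$ be the set of slots that hold the west site of cube $i$ in some member. Define $W_i$ in the same way for north, and put $u_i=|U_i|-2N$. In every member, $U_i$ contains all west slots and no east slot of cube $i$, while $W_i$ contains all north slots and no south slot.

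For $k\in\{1,\dots,J\}^T$, say that the class *detects* coordinate $i$ of $k$ if
$$J^{k_i-1}<|u_i-\gamma_i|\le J^{k_i}.$$
Call $(\gamma,k)$ *marked* if some class of $B(X_\gamma)$ detects more than $T/4$ coordinates of $k$. A class detects at most one value in each coordinate. So the number of marked pairs is at most
$$(2N)^T\,M\,2^TJ^{3T/4}.\tag{3}$$

Take $\alpha\in\{1,\dots,N\}^T$ and any $k$. Put $\ell_i=J^{k_i}$ and $\beta=\alpha+\ell$. For $b\in\prod_i\{0,\dots,\ell_i\}$, let $Y_b$ have the following counts in cube $i$:
$$\text{west }2N+\alpha_i,\qquad\text{east }4N-\beta_i,\qquad\text{north }b_i,\qquad\text{south }\ell_i-b_i.$$
This cloud lies in $B(X_\alpha)$: draw the north and south points from the two eastern midpoints. It lies in $B(X_\beta)$ as well: draw them from the two western midpoints.

Let $U_i,W_i,u_i$ belong to its class in $B(X_\alpha)$, and $U_i',u_i'$ to its class in $B(X_\beta)$. Then $u_i,u_i'\in[\alpha_i,\beta_i]$. The set $U_i'\setminus U_i$ has at least $u_i'-u_i$ elements, all of them north or south slots, and $W_i$ tells which are north. Therefore
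$$0\le b_i-|W_i\cap(U_i'\setminus U_i)|\le\ell_i-(u_i'-u_i)=(u_i-\alpha_i)+(\beta_i-u_i').$$
If neither class detects coordinate $i$, the right side is at most $2\ell_i/J$. The pair of classes then confines $b_i$ to at most a fraction $3/J$ of its values.

There are two cases.

- For some $\alpha,k$, neither $(\alpha,k)$ nor $(\beta,k)$ is marked. Then each of the at most $M^2$ pairs of classes accounts for at most a fraction $(3/J)^{T/2}$ of the vectors $b$. So $M\ge(J/3)^{T/4}$.
- For all $\alpha,k$, one of the two pairs is marked. Each marked pair serves at most two choices of $(\alpha,k)$, so at least $N^TJ^T/2$ pairs are marked. By (3), $M\ge J^{T/4}/(2\cdot4^T)$.

In both cases $M\ge(J^{1/4}/8)^T$. ∎

**The grid.** Both upper bounds use an integer $j\ge1$. The *cell* of $x\in[0,1]^d$ is $\lfloor jx/\epsilon\rfloor$, an element of $Q=\{0,\dots,\lfloor j/\epsilon\rfloor\}^d$. Distances between cells are $\ell_\infty$ distances between indices. Put
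$$V=|Q|,\qquad\Delta=(8j+1)^d,\qquad\mathrm{Box}(q)=\{p\in Q:|p-q|\le j\}.$$
Then $\epsilon^{-d}\le V\le(2j/\epsilon)^d$, and at most $\Delta$ cells lie within distance $4j$ of any cell. Points at distance at most $\epsilon$ have cells at distance at most $j$. Points whose cells are at distance at most $s$ are at distance less than $(s+1)\epsilon/j$.

A *histogram* is a vector of nonnegative integers indexed by $Q$, with sum $n$. To define a canonization, it suffices to assign, for each histogram $b$, exactly $b(q)$ slots to each cell $q$. The points of a cell then fill its slots in lexicographic order. Such a map is Borel. All ties below are broken by fixed rules.

**Proof of Theorem 3.3.** Choose $j$ with $1+1/(2j)\le L$. Given a histogram $b$, let $r_q$ be the largest element of $\{0,1,2,4,\dots\}$ with $2\Delta r_q\le b(q)$. Note that $b(q)<4\Delta(r_q+1)$. Define
$$F_r=\Big\{\sum_q\sum_{p\in\mathrm{Box}(q)}g_{qp}(\mathbf 1_p-\mathbf 1_q):\ g_{qp}\in\{0,\dots,r_q\}\Big\}.$$
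If $f^*$ is the element with all $g_{qp}=r_q$, then $f^*-F_r=F_r$. Every element of $b+F_r+F_r$ is a histogram, obtained from $b$ by moving points of each cell $q$ within $\mathrm{Box}(q)$.

For each $r$, fix a maximal set $\Gamma_r$ of histograms $\gamma$ whose translates $\gamma+F_r$ are pairwise disjoint. By maximality, $b+f^*+F_r$ meets one of these translates. So we can choose
$$\gamma(b)\in\Gamma_r\cap(b+F_r+F_r).$$
List the cells of $\gamma(b)$ lexicographically with multiplicity, as $p_1,\dots,p_n$. Assign the cells of $b$ to slots so that slot $i$ gets a cell in $\mathrm{Box}(p_i)$. Clouds with the same $\gamma$ are then canonized to within $(2+1/j)\epsilon\le2L\epsilon$ of each other. It remains to count the values of $\gamma$ on a ball $B(X)$.

*The number of vectors $r$.* The position of $r_q$ in $0,1,2,4,\dots$, counted from zero, is at most $\log_2(1+b(q))$. By concavity, these positions sum to at most $S=V\log_2(1+n/V)$. So the number of vectors $r$ is at most
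$$\binom{\lfloor S\rfloor+V}{V}\le\big(e(1+\log_2\nu)\big)^V.$$

*The number of values for fixed $r$.* The histogram $\xi$ of $X$ is obtained from $b$ by moves with coefficients $0\le g_{qp}\le b(q)$. Hence every element of $\gamma(b)+F_r-\xi$ has a representation with integer coefficients satisfying
$$-4\Delta(r_q+1)\le g_{qp}<3(r_q+1).$$
This range is a union of $4\Delta+3$ translates of $\{0,\dots,r_q\}$. Thus all the sets $\gamma(b)+F_r$ lie in one union of at most $(4\Delta+3)^{\Delta V}$ translates of $F_r$. For distinct $\gamma$ they are disjoint, so $\gamma$ takes at most $(4\Delta+3)^{\Delta V}$ values.

Multiplying the two counts proves the theorem. ∎

### A.3 The Basin Canonization

We now prove Theorem 3.4. Choose $j$ with $2+1/(2j)\le L$, and put
$$\theta=\frac1{3\Delta},\qquad\Lambda=\frac{4\Delta}{\theta^3}.$$
Cells at distance at most $2j$ are *neighbors*. For a histogram $b$, let $\bar b(q)$ be the largest count among the neighbors of $q$, including $q$ itself. If $b,b'$ are histograms of clouds in one ball, matching both clouds to the center gives
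$$b'(q)\le\Delta\bar b(q).\tag{4}$$

#### Construction

**Basins.** Call $q$ a *peak* if $\bar b(q)\le\Lambda b(q)$, and then set $u(q)=q$. Otherwise let $u(q)$ be a neighbor of largest count. In both cases
$$\bar b(q)\le\Lambda b(u(q)).\tag{5}$$
Iterating $u$ from a cell $x$ until a peak is first reached gives its *ascent* $x=x_0,\dots,x_t$. The cells whose ascents end at a given peak form a *basin*.

Along the ascent of $x$, put $\beta_i=\theta^{i+1}b(x_i)$. Then $\beta_{i+1}\ge\Lambda\theta\beta_i\ge2\beta_i$. Let $a_x$ be the largest element of $\{0,1,2,4,\dots\}$ not exceeding $\beta_t$.

**The tree.** Form a multigraph $H$ on the basins. It has an edge $e=\{x,y\}$ for each pair of cells in different basins with $|x-y|\le4j$, and this edge has weight $w_e=\min(b(x),b(y))$. The multigraph is connected. Let $\mathcal T$ be a maximum-weight spanning tree, rooted at the basin of cell $0$.

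Write each tree edge as $e=(x,y)$, with $x$ on the side away from the root. Let $f_e$ be the total number of points in the basins on that side. Put
$$k_e=\max\{1,\tfrac12\min(a_x,a_y)\},\qquad r_e=f_e\bmod k_e.$$
Here $k_e$ is an integer, and $0\le r_e\le\frac12\min(a_x,a_y)$.

**Arms.** An *arm based at $x$* is a list of points taken from the ascent of $x$. Every cell $x$ has a *free arm* of length $a_x$. Every tree edge $(x,y)$ has an arm of length $a_x+r_e$ based at $x$, and an arm of length $a_y-r_e$ based at $y$.

An arm begins with $\lfloor\beta_i\rfloor$ points from $x_i$, for $i=0,\dots,t-1$ in order. It is then completed to its length with points from the peak $x_t$. There is one exception: the free arm of a non-peak $x$ takes, as its portion from $x_0$, all the points of $x$ that no other arm takes.

Two checks show that this is well defined.

- *Each cell has enough points.* At most $\Delta$ arms are based at any cell, so at most $\Delta^{i+1}$ arms have $x_i=q$. Before the exception is applied, each takes at most $\frac32\theta^{i+1}b(q)$ points from $q$. The total is at most $\frac32b(q)\sum_{i\ge0}3^{-i-1}\le b(q)$.
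- *Each arm is long enough.* For $i<t$, let $s_i$ be the number of its points from $x_0,\dots,x_i$. Then
$$\lfloor\beta_i\rfloor\le s_i\le\theta^{-1}(\beta_0+\dots+\beta_i)\le2\beta_i/\theta.\tag{6}$$
If $t\ge1$, this gives $s_{t-1}\le2\beta_t/(\Lambda\theta^2)\le\beta_t/4$. When $a_x=0$ we have $\beta_t<1$, so $s_{t-1}=0$. Otherwise $a_x>\beta_t/2$. In either case $s_{t-1}\le a_x/2$, which is at most the length of the arm.

**Blocks.** Each free arm is a block. Each tree edge $(x,y)$ gives a block consisting of its $x$-arm reversed, followed by its $y$-arm. The unused points of each peak form another block. Concatenate the blocks in an order determined by $u$ and $\mathcal T$. This assigns a cell to every slot and defines $c$.

There are $O(V)$ edges and arms, and each ascent has length $O(\log n)$. Together with the sorting and the spanning tree computation, this gives the stated running time.

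#### Analysis

Fix a ball $B(X)$, and let $\xi$ be the histogram of $X$. We split the ball into $e^{O(V)}$ classes, with constants depending only on $d$ and $j$.

**Step 1: Combinatorial data.** For a cloud in the ball with histogram $b$, let $v(q)$ be a cell of $\mathrm{Box}(q)$ of largest count. Split the ball into *families* according to $u$, $v$, $\mathcal T$ and $(a_x)_x$.

There are at most $\Delta^{2V}2^{\Delta V}$ choices of $u,v,\mathcal T$. Given $u$, inequality (4) shows that the count of a peak varies by a factor of at most $\Delta\Lambda$. So each $a_x$ takes at most $\log_2(\Delta\Lambda)+3$ values. There are therefore $e^{O(V)}$ families.

Fix one family. Its members share $H$. Let $\underline w_e$ be the minimum of $w_e$ over the family, and put $\omega_e=\max(1,\underline w_e)$.

A spanning tree has maximum weight exactly when each non-tree edge weighs no more than every edge on the tree path between its ends. These inequalities are preserved by pointwise minima and by nondecreasing transformations. Hence $\mathcal T$ maximizes $\prod_e\omega_e$ among spanning trees.

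**Step 2: Movement between basins.** Let $z$ be the vector of basin counts obtained by assigning the $\xi(q)$ points of $X$ in each cell $q$ to the basin of $v(q)$. This vector is common to the family.

In a member of the family, such a point is matched to a point in some cell $x\in\mathrm{Box}(q)$. The cell $u(x)$ lies in the basin of $x$. Also $v(q)$ is a neighbor of $x$, so $|v(q)-u(x)|\le4j$. For *every* histogram $b$ in the family, the choice of $v$ and (5) give
$$\xi(q)\le\Delta b(v(q))\le\Delta\bar b(x)\le\Delta\Lambda b(u(x)).$$
Thus, if $x$ and $v(q)$ lie in different basins, then $e=\{v(q),u(x)\}$ is an edge of $H$ joining these basins, and $\xi(q)\le\Delta\Lambda\underline w_e$. Route the point along this edge.

Each edge arises from at most $2\Delta$ cells $q$. So the vector of basin counts of each member has the form
$$z+\sum_{e\in H}g_e\,\partial e,\qquad|g_e|\le\kappa\omega_e,\qquad\kappa=2\Delta^2\Lambda,\tag{7}$$
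where $\partial e$ is the difference of the indicator vectors of the two ends of $e$.

**Step 3: A volume estimate.** If there is only one basin, this step is empty. Otherwise regard $f=(f_e)_{e\in\mathcal T}$ as a linear function of the basin counts. By (7), its values on the family lie in $f(z)+\kappa Z$, where
$$Z=\sum_{e\in H}[-\omega_e,\omega_e]\,f(\partial e)\subseteq\mathbb R^{\mathcal T}.$$

We use the volume formula for zonotopes [14]: a sum of segments $\sum_i[-1,1]y_i\subseteq\mathbb R^k$ has volume $2^k\sum_I|\det(y_i)_{i\in I}|$, where $I$ ranges over the $k$-element sets of indices.

For $e\in\mathcal T$, the vectors $f(\partial e)$ are the coordinate vectors up to sign. For any spanning tree, the vectors $\partial e$ form a basis of the lattice of integer vectors with sum zero, so their images have determinant $\pm1$. Any other set of $|\mathcal T|$ edges contains a cycle and gives determinant zero. Summing over spanning trees $\mathcal T'$ and using Step 1,
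$$\operatorname{vol}Z=2^{|\mathcal T|}\sum_{\mathcal T'}\prod_{e\in\mathcal T'}\omega_e\le2^{|\mathcal T|}\,2^{\Delta V}\prod_{e\in\mathcal T}\omega_e.$$

Tile $\mathbb R^{\mathcal T}$ with half-open boxes of side lengths $\theta\omega_e$. The set $Z$ is convex and contains $\prod_{e\in\mathcal T}[-\omega_e,\omega_e]$. So every tile that meets $f(z)+\kappa Z$ lies in $f(z)+(\kappa+1)Z$. Comparing volumes, the number of such tiles is at most
$$\big(2(\kappa+1)/\theta\big)^V2^{\Delta V}=e^{O(V)}.$$

Split the family according to the tile containing $f$. For two members in the same tile, the integer $D_e=|f_e-f_e'|$ is less than $\theta\omega_e$. It vanishes if $\underline w_e=0$. Therefore, for $e=(x,y)$ and every $b$ in the family,
$$D_e\le\theta\underline w_e\le\theta\min(b(x),b(y)).\tag{8}$$

Along the ascent of $x$ we have $\theta b(x)=\beta_0\le\beta_t<2\max(1,a_x)$, and likewise for $y$. So $D_e<4k_e$, and $\lfloor f_e/k_e\rfloor$ takes at most five values. Split once more according to all these values. We obtain $e^{O(V)}$ classes in total, and each $f_e-r_e$ is constant on each class.

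**Step 4: Blocks keep their slots.** Within a class, free arms have fixed lengths $a_x$, and edge blocks have fixed lengths $a_x+a_y$.

Consider a basin with parent edge $e_0$ and child edges $e_1,e_2,\dots$. It contains $f_{e_0}-\sum_{i\ge1}f_{e_i}$ points. Subtracting the lengths of the arms based in it, its peak block has length
$$(f_{e_0}-r_{e_0})-\sum_{i\ge1}(f_{e_i}-r_{e_i})-\sum_{\text{arms}}a_{\text{base of the arm}}.$$
At the root, the first term is replaced by $n$. This length is also fixed. So each block occupies the same slots throughout the class.

**Step 5: Slots move by at most two steps.** Let $Y,Y'$ be in one class, with histograms $b,b'$. We show that the cells they assign to any slot are at distance at most $4j$. This is clear for a peak block.

In an edge block, the junction of the two arms shifts by $D=|r_e-r_e'|=D_e$. For a free arm, put $D=0$. By (8), $D\le\lfloor\beta_0\rfloor$ for each arm and each of the two clouds. The *rank* of a slot is its position in its arm, counted from the base.

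Suppose the slot belongs to different arms in $Y$ and $Y'$. Then both of its ranks are at most $D$. So it holds the base cell $x$ in one cloud and the base cell $y$ in the other, and $|x-y|\le4j$.

Suppose instead that it belongs to the same arm, and holds the cell $x_i$ in $Y'$. We claim that in $Y$ it holds a cell $x_l$ with $l\le i+2$. This is immediate if $i+2\ge t$. Otherwise (6) and (4) give
$$s_i'\le2\theta^ib'(x_i)\le2\theta^i\Delta b(x_{i+1})\le\frac{2\theta^i\Delta}{\Lambda}\,b(x_{i+2})=\frac{\beta_{i+2}}2.$$
Also $D\le\beta_0\le\beta_{i+2}/2$. Hence the rank in $Y$ is at most $s_i'+D\le\lfloor\beta_{i+2}\rfloor\le s_{i+2}$, which proves the claim. By symmetry $|l-i|\le2$, and again the two cells are at distance at most $4j$.

It follows that $\rho(c(Y),c(Y'))<(4+1/j)\epsilon\le2L\epsilon$. Lemma 2.2 completes the proof. ∎

### A.4 Proofs for Section 4

**Proof of Proposition 4.1.** Use the squares from the proof of Proposition 2.4. Move the ordered pair $(z_0,z_r)$ to $(z_r,z_0)$ by advancing its two entries alternately, one step at a time. Their relative order changes at some step. So each square has adjacent marked points $p,q$, and a marked point $z$ on the opposite side, with $p\prec z\prec q$.

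Put $N=\lfloor n/T\rfloor$. For $a\in\{0,\dots,N-1\}^T$, give cube $i$ one point at $z$, $a_i$ points at $p$, and $N-1-a_i$ points at $q$. All these clouds lie in one ball. Within a class, the slots of cube $i$ are fixed, and so is the slot holding $z$. After sorting, this is the $(a_i+1)$-th slot of the cube. Thus the class determines $a$, and $M\ge N^T$. ∎

**Proof of Theorem 4.2.** Apply the rounding from the proof of Theorem 3.3, with $j=1$, at each radius $\epsilon_i=2^{-i}$, $i\ge0$. View the resulting histogram $\gamma_i(Y)$ as an unordered cloud on the lower corners of the cells. It is within $2\epsilon_i$ of $[Y]$.

Let $Z_0$ be the lexicographic ordering of $\gamma_0(Y)$. Let $Z_{i+1}$ be an ordering of $\gamma_{i+1}(Y)$ nearest to $Z_i$, with ties broken lexicographically. Then $\rho(Z_i,Z_{i+1})\le3\epsilon_i$. The limit $c(Y)$ lies in $[Y]$, defines a Borel canonization, and satisfies $\rho(c(Y),Z_i)\le6\epsilon_i$.

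Given $\epsilon$, choose $i$ with $\epsilon\le\epsilon_i<2\epsilon$. The cloud $Z_i$ depends only on $\gamma_0,\dots,\gamma_i$. By the count in the proof of Theorem 3.3, the number of its values on an $\epsilon$-ball is at most
$$\prod_{k\le i}(\ln(16+n))^{C2^{kd}}\le(\ln(16+n))^{C'\epsilon^{-d}}.$$
These values cover the image of the ball at radius $12\epsilon$. ∎

**Proof of Theorem 4.3.** Fix an integer $k>3L^2$, and put $\epsilon_2=1/(2k)$ and $\epsilon_1=3L\epsilon_2$. Suppose both overheads are at most a fixed integer $M$. We derive a contradiction when $n$ is large in terms of $k$ and $M$.

Use the sites $p_i=(i/k,0)$ and $p_i'=(i/k,\epsilon_1)$, for $0\le i\le k$, with all other coordinates zero. Put $N=\lfloor n/(k+2)\rfloor$. For $t=\{t_1<\dots<t_k\}\subseteq\{1,\dots,N\}$, set $t_0=0$ and $t_{k+1}=N$. The cloud $Y_t$ has $t_{i+1}-t_i$ points at $p_i$ and $N$ points at $p_i'$. Its remaining $n_0$ points go to $p_0'$. Let $S(t)$ be the set of $N$ slots holding the lower row.

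*The large radius.* The number of points of $Y_t$ with first coordinate at most $i/k$ is $n_0+(i+1)N+t_{i+1}$. Hence matching two such clouds in order of first coordinate changes that coordinate by at most $1/k\le\epsilon_1$. So all the $Y_t$ lie in one $\epsilon_1$-ball. They split into at most $M$ *coarse classes*, each with canonized diameter at most $2L\epsilon_1<1$.

*The small radius.* If only one entry $t_i$ varies, the clouds lie in one $\epsilon_2$-ball, whose center merges the points of $p_{i-1}$ and $p_i$ at their midpoint. The two rows are more than $2L\epsilon_2$ apart. So $S$ takes at most $M$ values on these clouds.

Now color each set $\sigma=\{\sigma_1<\dots<\sigma_{k+1}\}\subseteq\{1,\dots,N\}$ by the coarse class of $Y_{\sigma\setminus\{\sigma_{k+1}\}}$, together with the set
$$E=\{i\le k:\ S(\sigma\setminus\{\sigma_i\})=S(\sigma\setminus\{\sigma_{i+1}\})\}.$$
There are at most $M2^k$ colors. For large $N$, Ramsey's theorem gives a set $I$ of size $2k+M+1$ whose $(k+1)$-subsets all have the same color.

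Every $i\le k$ belongs to the common set $E$. Otherwise, letting $t_i$ run through $M+1$ elements of $I$, with the other entries fixed in $I$, would give $M+1$ different values of $S$. So changing one entry within $I$, while preserving the order, does not change $S$. Any $k$-subset of $I$ can be turned into the first one by lowering its entries one at a time. Hence $S$ is constant on the $k$-subsets of $I$.

Let $t$ consist of the first $k$ elements of $I$, and $t'$ of the next $k$. The clouds $Y_t,Y_{t'}$ are in one coarse class, and $S(t)=S(t')$. Among these $N$ slots, $N-t_k$ hold $p_k$ in $Y_t$, and $t_1'>t_k$ hold $p_0$ in $Y_{t'}$. Some slot does both. Then $\rho(c(Y_t),c(Y_{t'}))\ge1$, a contradiction. ∎
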